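# The Price of Discretization Invariance for Linearly Parameterized Energy-Based Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately an energy-based operator (EBO) can be learned from a number of samples that does not depend on the resolution. We consider energies that are linear in their trainable parameters, under norm bounds on features, parameters and targets, and we measure squared error in the norm in which descent is run. The benchmark is the best operator obtained by minimizing an energy of the family with condition number at most $\kappa$. The data need not come from any such energy. We prove that the optimal worst-case approximation factor is exactly the Kantorovich constant $\Lambda=(\kappa+1)^2/(4\kappa)$. It is attained by stochastic gradient descent that differentiates only the last of a random number of descent steps, with iterates kept in a ball. No learner improves on it, even for quadratic energies. On a grid with $n$ values, the factor remains unavoidable for general families with $o(n)$ samples. In that regime, least squares can be inconsistent for every ridge penalty, even when the model is correct. With many more than $n$ samples, least squares attains factor one. However, a method that sees the energy only through its values and derivatives needs exponentially many samples or evaluations, in the worst case, to beat $\Lambda$.

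## 1 Introduction

Energy-based operators, introduced by Nam et al. [1], predict a function by running gradient descent on a learned energy functional. They carry iterative energy minimization [2, 3] over to function space, and they outperform one-shot operators with the same backbone on several PDE benchmarks. Nam et al. prove that the discretized energy converges as the grid is refined, and that EBOs approximate continuous energies on compact sets.

These results concern the model, and they leave open whether *learning* is discretization-invariant. The minimizer of an energy depends nonlinearly on the parameters even when the energy itself is linear in them, so a finer grid could require more data. Moreover, EBOs are trained by differentiating only the last descent step. This saves memory, but the resulting update is not the gradient of the training objective, and its cost in accuracy is unclear.

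We settle both questions, in the worst case, for norm-bounded linear families of energies. Such a family arises when the backbone is frozen and the last layer is trained. We ask for the smallest $A$ such that a learner with $T$ samples can guarantee

$$\text{risk}\;\le\;A\times(\text{risk of the best }\kappa\text{-conditioned energy})+o(1),$$

where risk is squared error in the norm used for descent. With $n$ grid values, the answer is as follows.

| Resources | Factor | Attained by |
|---|---|---|
| $T\ll n$, including $n=\infty$ | exactly $(\kappa+1)^2/(4\kappa)$ | last-step training |
| $T\gg n$, unlimited computation | $1$ | least squares |
| $T\gg n$, $e^{o(n)}$ samples and black-box evaluations | exactly $(\kappa+1)^2/(4\kappa)$ | last-step training |

In this setting, our contributions are:

- We prove that last-step training with random depth and projected iterates attains the Kantorovich constant at every resolution. The energies visited during training need not be convex or stable.
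- We prove that no learner with $o(n)$ samples has a smaller factor. The same holds for subexponential black-box methods, which include exact backpropagation.
- We show that the worst-case sample size needed by least squares over well-conditioned energies is proportional to $n$. Below this threshold it can be inconsistent on problems where last-step training is consistent.

## 2 Learning Energy-Based Operators

Contexts $f$ lie in a measurable space $\mathcal X$. Targets lie in a real separable Hilbert space $\mathcal H$ of dimension $n\le\infty$, and parameters lie in a real separable Hilbert space $\mathcal P$. We write $\mathbb B$ for the closed unit ball of $\mathcal H$ and $\Pi_Z$ for the projection onto a closed convex set $Z$. All maps are assumed measurable.

### 2.1 Linear Energy Families

**Definition 2.1** (Linear family). A **linear family** is a collection of energies $\Psi_\theta(f,u)$ that are linear in $\theta\in\mathcal P$ and Fréchet differentiable in $u\in\mathcal H$, with score

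$$S_\theta(f;u)\triangleq-\nabla_u\Psi_\theta(f,u)=\Phi(f,u)\,\theta,\qquad \|\Phi(f,u)\|_{\rm op}\le\max\{1,\|u\|\}.\tag{1}$$

The features $\Phi$ may be arbitrarily nonlinear in $f$ and $u$. The step size is absorbed into $\theta$, so a descent step is $u\mapsto u+S_\theta(f;u)$.

A preconditioner is absorbed into the inner product. On a grid with invertible covariance matrix $C_n$, the choice $\langle u,v\rangle=u^\top C_n^{-1}v$ turns (1) into the preconditioned score of [1]. Errors are measured in this same norm.

### 2.2 Conditioning

For $\kappa>1$, set

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad\gamma=1-\rho^2,\qquad\Lambda=\frac1\gamma=\frac{(\kappa+1)^2}{4\kappa}.$$

**Definition 2.2** (Conditioned energy). A parameter $\theta$ is **$\kappa$-conditioned** if the step $u\mapsto u+S_\theta(f;u)$ is $\rho$-Lipschitz for every $f$. Its fixed point is $G_\theta(f)\triangleq\arg\min_u\Psi_\theta(f,u)$. For a fixed $R>0$, we write $\Theta_\kappa$ for the set of $\kappa$-conditioned parameters with $\|\theta\|\le R$, and we assume it is nonempty.

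Equivalently, $\Psi_\theta(f,\cdot)$ is $(1-\rho)$-strongly convex with $(1+\rho)$-Lipschitz gradient. Any energy with curvature between $m$ and $\kappa m$ has this form after multiplication by the step size $2/(m+\kappa m)$.

### 2.3 Risk and Approximation Factor

The learner receives $T$ independent pairs $(f_t,u_t^*)\sim\mathcal D$ with $\|u^*\|\le1$. Let $G(f)=\mathbb E[u^*\mid f]$. The risk of a possibly randomized predictor $\hat u$, and the benchmark risk, are

$$\mathcal R(\hat u)=\mathbb E\|\hat u(f)-G(f)\|^2,\qquad\Delta_\kappa=\inf_{\theta\in\Theta_\kappa}\mathcal R(G_\theta).$$

We call $\mathcal D$ *noiseless* if $u^*=G(f)$ almost surely.

**Definition 2.3** (Attainable factor). Fix $\kappa$, $R$ and a resolution $n=n(T)$. A factor $A\ge0$ is **attainable** if

$$\limsup_{T\to\infty}\ \sup_{\text{family}}\ \inf_{\text{learner}}\ \sup_{\mathcal D}\ \big[\mathbb E\,\mathcal R(\hat u)-A\,\Delta_\kappa\big]\le0.$$

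Here the learner knows the family, has unlimited computation, and may return any predictor.

### 2.4 Two Training Procedures

Inference starts from a random $u^{(0)}\in\mathbb B$ that is independent of the data, such as a projected Gaussian field. It iterates

$$u^{(k+1)}=\Pi_{\mathbb B}\big(u^{(k)}+S_\theta(f;u^{(k)})\big).\tag{2}$$

**Last-step training.** Set $\theta_1=0$. At round $t$, draw $K$ uniformly from $\{1,\dots,N\}$, and run (2) with $(\theta_t,f_t)$ to obtain $u_t=u^{(K-1)}$. Holding $u_t$ fixed, take a gradient step on the squared error of the next descent step:

$$\theta_{t+1}=\theta_t-\eta\,\Phi(f_t,u_t)^*\big(u_t+S_{\theta_t}(f_t;u_t)-u_t^*\big).\tag{3}$$

The predictor $\hat u$ picks one of $\theta_1,\dots,\theta_T$ uniformly, draws fresh $u^{(0)}$ and $K$, and returns $u^{(K-1)}$. This is the training step of [1, Algorithm 2] with plain stochastic gradient descent and an added projection.

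**Least squares.** With inference run to convergence and a ridge penalty $\lambda\ge0$, the empirical form of the objective in [1] is

$$\widehat{\mathcal L}_\lambda(\theta)=\frac1T\sum_{t=1}^T\|G_\theta(f_t)-u_t^*\|^2+\lambda\|\theta\|^2,\qquad\theta\in\Theta_\kappa.\tag{4}$$

## 3 Related Works

**Operator learning.** Learning general Lipschitz operators can require exponentially many samples [4], which motivates structured models. The guarantees for EBOs in [1] cover discretization, approximation and energy descent. They do not cover estimation from data.

**Truncated differentiation.** Jacobian-free backpropagation gives a descent direction under contraction and conditioning assumptions [5]. Its bias is small for fast contractions [6], and its convergence has been studied when contractivity holds during training [7]. Other stop-gradient objectives are analyzed in [8]. A recent study of looped transformers notes that the effect of the accumulated bias on the final model is not known [9]. We bound the risk of the trained model and compare it with that of every other learner.

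**Online learning.** At an exact minimizer, update (3) generalizes GLMtron [10], and factors depending on the conditioning of the link appear in agnostic learning of single-index models [11]. Our upper bound uses the Widrow–Hoff regret inequality [12] on states generated by the learner, as in imitation learning [13]. Telescoping over a uniformly chosen iterate is the device behind the expected fixed points of Zhang et al. [14]. Combining fixed points with online learning is the basis of defensive forecasting [15, 16]. We add the inequality that converts these tools into a sharp risk bound.

**Optimal approximation factors.** The closest analogue of our result concerns linear projected fixed-point equations. Tsitsiklis and Van Roy [17] gave contraction-based error bounds, and Mou et al. [18] proved that the factor $1/(1-\rho^2)$ is unavoidable in high dimension. There, one linear equation is observed with noise, and its solution is approximated in a known subspace. Here the solutions are observed, the equations are unknown and vary with the context, and the benchmark class is nonlinear.

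**Failure of empirical risk minimization.** Empirical minimizers can fail in stochastic convex optimization [19–21], where regularization restores learnability. Sample sizes linear in the output dimension arise for vector-valued linear predictors [22]. We borrow the use of nearly orthogonal codewords from Feldman [20]. In our example the loss is the squared error, the model is correct, and no ridge penalty helps.

## 4 Theoretical Analysis

We first show that $\Lambda$ is attained and cannot be improved. We then locate the sample size at which it disappears, and show that removing it is computationally expensive.

### 4.1 Last-Step Training Attains the Kantorovich Constant

**Theorem 4.1** (Resolution-independent oracle inequality). *Consider any linear family, any $n\le\infty$, and any $\mathcal D$ with $\|u^*\|\le1$.*

*(a) Last-step training with $\eta=R/(4\sqrt{NT})$ satisfies, simultaneously for all $\kappa$,*

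$$\mathbb E\,\mathcal R(\hat u)\le\frac{(\kappa+1)^2}{4\kappa}\Big(\Delta_\kappa+\frac{4R}{\sqrt T}+\frac{16}{\sqrt N}\Big).\tag{5}$$

*(b) Let $D=1+R/(1-\rho)$. Suppose instead that $\theta_1\in\Theta_\kappa$, that $u_t=G_{\theta_t}(f_t)$, and that each update (3) is projected onto $\Theta_\kappa$, with $\eta=2R/(D^2\sqrt T)$. Then a uniformly chosen iterate $\hat\theta$ satisfies*

$$\mathbb E\,\mathcal R(G_{\hat\theta})\le\Lambda\big(\Delta_\kappa+4RD^2/\sqrt T\big).$$

Part (a) needs no knowledge of $\kappa$ and uses at most $NT$ score evaluations in training. Part (b) returns a $\kappa$-conditioned energy, so its descent converges geometrically as more steps are allocated at test time.

The proof has three ingredients. Online regression shows that the learned step is nearly as good as any other step in the family. Random depth shows that the learned step makes almost no progress on average. Lemma B.1 shows that a short step of the benchmark energy would make progress if the risk exceeded $\Lambda\Delta_\kappa$. Appendix B gives the details.

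The same argument applies to stationary points of networks whose backbone is also trained.

**Proposition 4.2** (Stationary points of nonlinear networks). *Let the score $S_w(f;u)$ be differentiable in the weights $w$. Fix $w$, and put $\Phi=D_wS_w$. Assume that $\Phi$ is bounded on $\mathcal X\times\mathbb B$ and that $S_w=\Phi\theta_w$ for some $\theta_w$, which holds when the last layer is linear. Let $\hat u=u^{(K-1)}$ be computed with $S_w$, and suppose that the expected last-step gradient vanishes at $w$. Then every $\kappa$-conditioned member $\theta$ of the tangent family $\Phi\theta$ satisfies*

$$\mathcal R(\hat u)\le\Lambda\big(\mathcal R(G_\theta)+16/\sqrt N\big).$$

### 4.2 No Learner Has a Smaller Factor

**Theorem 4.3** (Statistical lower bound). *Let $\kappa>1$, $R\ge6$ and $\varepsilon\in(0,1)$. There is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that for $n\ge C_\varepsilon T$ there is a linear family with the following property. For every learner with $T$ samples, some noiseless distribution satisfies*

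$$\Delta_\kappa\le\frac{1+\varepsilon}{\Lambda}\qquad\text{and}\qquad\mathbb E\,\mathcal R(\hat u)\ge1-\varepsilon.\tag{6}$$

*If $n\ge e^{C_\varepsilon T}$, all energies of the family can be taken quadratic in $u$.*

The zero predictor has risk at most one. For large $\kappa$, the family therefore contains an operator with risk about $4/\kappa$, while no learner does appreciably better than predicting zero.

The proof builds one energy that stores exponentially many lookup tables (Lemma C.2). A source term selects a table, and the minimizer displays both the source and the table entry. The target shows only the entry, so the data do not reveal which table is in use. The condition number limits how large the entry can be relative to the source, and this ratio produces $\Lambda$. See Appendix C.

### 4.3 The Resolution Threshold for Least Squares

**Theorem 4.4** (Least squares needs order $n$ samples). *Let $\kappa>1$.*

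*(a) Let $R=6$, $n\ge225\,T$ and $\omega=\rho^2/128$. There are a linear family and a noisy distribution with $\Delta_\kappa=0$ for which the following holds with probability at least $0.9$. For every $\lambda\ge0$, every $\hat\theta\in\Theta_\kappa$ that minimizes (4) to within $\omega$ satisfies*

$$\mathcal R(G_{\hat\theta})\ge\omega^2/(2\kappa^2).$$

*(b) Let $n<\infty$. For every linear family and every $\mathcal D$, any $\hat\theta\in\Theta_\kappa$ that minimizes $\widehat{\mathcal L}_0$ to within $1/T$ satisfies*

$$\mathbb E\,\mathcal R(G_{\hat\theta})\le\Delta_\kappa+C_{\kappa,R}\Big(\frac{n+\log T}{T}\Big)^{1/4}.$$

On the problem of part (a), last-step training with $N=T$ has expected risk at most $40\Lambda/\sqrt T$. The truncated update is thus consistent where minimizing the objective is not. Because (a) allows approximate minimizers, it also covers the objective with $K$ unprojected descent steps, for all $K$ above a constant depending on $\kappa$.

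Part (b) does not depend on the number of parameters. Its proof approximates any operator on the sample by a bounded number of perceptron corrections, each described by $O(n+\log T)$ bits. Appendix D proves both parts.

**Corollary 4.5** (The price of discretization invariance). *Fix $\kappa>1$ and $R\ge6$. If $T/n(T)\to0$, and in particular if $n=\infty$, a factor $A$ is attainable if and only if $A\ge(\kappa+1)^2/(4\kappa)$. If $T/n(T)\to\infty$, the factor $1$ is attainable.*

*Proof.* Theorem 4.1(a) with $N=T$ attains $\Lambda$. If $A<\Lambda$, choose $\varepsilon$ with $1-\varepsilon>A(1+\varepsilon)/\Lambda$ and apply Theorem 4.3. The last claim is Theorem 4.4(b). □

### 4.4 Exact Differentiation Does Not Improve the Factor

A *local query* at $(f,u)$ returns the germ at $u$ of $\Psi_\theta(f,\cdot)$ for all $\theta$. It therefore gives the energy and all of its existing derivatives in $u$ and $\theta$. A *black-box learner with budget $Q$* sees the family only through local queries. It uses at most $Q$ samples and $Q$ queries to train and then predict at one test context. Last-step training, full backpropagation and implicit differentiation all have this form.

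**Theorem 4.6** (Black-box lower bound). *Let $\kappa>1$, $R\ge6$ and $\varepsilon\in(0,1)$. There is $c=c(\kappa,\varepsilon)>0$ with the following property. For every finite $n$ and every black-box learner with budget $1\le Q\le ce^{cn}$, there are a linear family with $n+1$ parameters and a noiseless distribution for which (6) holds.*

The proof hides the source along a random direction, following the classical method for oracle lower bounds [24]. Each query detects this direction with exponentially small probability. See Appendix C.3.

## 5 Examples

**Elliptic equations with an unknown constitutive law.** Let $\Omega$ be a bounded domain of unit volume. Let $\mathcal H$ be $H_0^1(\Omega)$ with norm $\|\nabla u\|_{L^2}$, or any finite element subspace. For a context $f=(a,g)$ with $\|g\|_{H^{-1}}\le1$, consider

$$\Psi_{(w,c)}(f,u)=\frac13\Big(\int_\Omega w\big(y,a(y),\nabla u(y)\big)\,dy-c\,\langle g,u\rangle\Big).$$

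Let $w$ range over a separable Hilbert space of densities that are $C^1$ in their last argument, with $|\nabla_pw(y,a,p)|\le\|w\|(1+|p|)$. The score has norm at most $(\|w\|(1+\|u\|)+|c|)/3$, so (1) holds.

If $\nabla_p^2w/3$ has spectrum in $[1-\rho,1+\rho]$, the energy is $\kappa$-conditioned on every mesh. Hence (5) holds on every mesh, with no smoothness assumption on $a$. For Darcy flow, $\kappa$ is the contrast $a_{\max}/a_{\min}$, and contrast four gives $\Lambda=25/16$.

**Comparison with one-shot operators.** A one-shot operator with a frozen backbone and $r$ readout weights ranges over an $r$-dimensional linear space. Minimizers of a linear family can be exponentially richer.

**Proposition 5.1.** *Let $\kappa>1$, $R\ge6$ and $n\ge12d+2$, and let $f$ be uniform on $\{0,1\}^d$. There are a linear family with $n+1$ parameters and $2^d$ parameters $\theta_i\in\Theta_\kappa$ with $\|G_{\theta_i}(f)\|\le1$ for which the following holds. Every $r$-dimensional linear space of operators has mean squared distance at least $\frac{\rho^2}{4}(1-r2^{-d})$ from some $G_{\theta_i}$.*

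Theorem 4.1 learns each of these operators with a sample size independent of $d$. This comparison counts trainable parameters and ignores the cost of evaluating features.

## 6 Conclusion

For norm-bounded linear families of energies, learning at a resolution-independent sample size costs exactly the Kantorovich constant. Differentiating only the last of a random number of descent steps attains this constant. Improving on it requires, in the worst case, a sample size proportional to the resolution and an exponential black-box budget. The condition number thus governs statistical accuracy as well as the speed of inference.

**Limitations.** Our convergence results require linear parameterization. For trained backbones, Proposition 4.2 describes stationary points but does not show that training reaches one. We measure error in the norm used for descent, whereas the experiments of [1] combine an $L^2$ loss with a covariance preconditioner; Remark B.3 states what remains true there. The lower bounds use constructed families whose minimizers occupy many directions, and they do not imply that any particular PDE benchmark is hard. We have not optimized the additive terms, and the optimal factor at a fixed ratio $T/n$ remains open.

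## A Preliminaries and Notation

We write $[M]=\{1,\dots,M\}$ and use three standard facts.

- **Projections** [25]. Let $Z$ be nonempty, closed and convex. A point $v\in Z$ equals $\Pi_Zu$ if and only if $\langle u-v,z-v\rangle\le0$ for all $z\in Z$. Both $\Pi_Z$ and $I-2\Pi_Z$ are $1$-Lipschitz, and $\nabla\operatorname{dist}(u,Z)^2=2(u-\Pi_Zu)$.
- **Hoeffding's inequality.** For a uniform sign vector $\xi$, a unit vector $w$ and $r\ge0$, we have $\Pr(\langle\xi,w\rangle\ge r)\le e^{-r^2/2}$.
- **Rademacher bounds** [26, Chapter 26]. The expected supremum of population loss minus empirical loss is at most twice the expected Rademacher average of the loss class. The Rademacher average of $\mathcal N$ vectors in $[0,L]^T$ is at most $L\sqrt{2\log\mathcal N/T}$.

The set $\Theta_\kappa$ is closed and convex, because it is defined by upper bounds on norms of continuous affine functions of $\theta$. If $\theta$ is $\kappa$-conditioned, then

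$$\|u+S_\theta(f;u)-G_\theta(f)\|\le\rho\,\|u-G_\theta(f)\|.\tag{7}$$

The triangle inequality gives

$$(1-\rho)\|u-G_\theta(f)\|\le\|S_\theta(f;u)\|\le(1+\rho)\|u-G_\theta(f)\|.\tag{8}$$

Taking $u=0$ shows that $\|G_\theta(f)\|\le R/(1-\rho)$ on $\Theta_\kappa$. With $D=1+R/(1-\rho)$, it follows that

$$\|G_\theta(f)-u^*\|\le D,\qquad\|\Phi(f,G_\theta(f))\|_{\rm op}\le D\qquad(\theta\in\Theta_\kappa).\tag{9}$$

Finally, let $\sigma^2=\mathbb E\|u^*-G(f)\|^2$. If a square-integrable $V$ is conditionally independent of $u^*$ given $f$, then

$$\mathbb E\|V-u^*\|^2=\mathbb E\|V-G(f)\|^2+\sigma^2.\tag{10}$$

## B Upper Bounds

### B.1 Two Lemmas

**Lemma B.1** (Progress toward an arbitrary target). *Let $u,x,y,S\in\mathcal H$ satisfy $\|u+S-x\|\le\rho\|u-x\|$. Then*

$$2\langle u-y,S\rangle\le\|x-y\|^2-\gamma\|u-y\|^2.\tag{11}$$

*Moreover, for $0\le s\le1/2$,*

$$\|u+sS-y\|^2\le\|u-y\|^2+s\big[(1+2s)\|x-y\|^2-(1-2s)\gamma\|u-y\|^2\big].\tag{12}$$

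*Proof.* Put $z=u-y$, $d=x-y$ and $w=z-d+S$, so that $\|w\|\le\rho\|z-d\|$. Then

$$2\langle z,w\rangle\le\rho^2\|z\|^2+\|z-d\|^2,\qquad2\langle z,z-d\rangle=\|z\|^2+\|z-d\|^2-\|d\|^2.$$

Subtracting the identity from the inequality gives (11).

Expanding $\|w\|^2\le\|z-d\|^2$ gives $2\langle z,S\rangle+\|S\|^2\le2\langle d,S\rangle\le2\|d\|^2+\frac12\|S\|^2$. Hence

$$2\langle z,S\rangle+\tfrac12\|S\|^2\le2\|d\|^2.$$

Add $2s$ times this inequality to $1-2s$ times (11). The result bounds $2\langle z,S\rangle+s\|S\|^2$ by the bracket in (12). Multiplying by $s$ and adding $\|z\|^2$ completes the proof. □

**Lemma B.2** (Random depth). *Run (2) with any vector field $S$. Let $K$ be uniform on $[N]$, and put $u=u^{(K-1)}$. For every $u^*\in\mathbb B$,*

$$\mathbb E_K\|u+S(f;u)-u^*\|^2\ge\mathbb E_K\|u-u^*\|^2-4/N.$$

*Proof.* Write $r_k=\|u^{(k)}-u^*\|^2\in[0,4]$. Projection onto $\mathbb B$ does not increase the distance to $u^*$. The left side is therefore at least

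$$\frac1N\sum_{k=1}^Nr_k=\frac1N\sum_{k=0}^{N-1}r_k+\frac{r_N-r_0}{N}.\qquad\square$$

### B.2 Proofs of Theorem 4.1 and Proposition 4.2

*Proof of Theorem 4.1(a).* Fix $\theta\in\Theta_\kappa$, and write $\Delta=\mathcal R(G_\theta)$ and $E=\mathbb E\,\mathcal R(\hat u)$. Let $\overline{\mathbb E}$ denote expectation followed by averaging over $t\in[T]$. Since $\theta_t$ is independent of the $t$-th sample, (10) gives

$$\overline{\mathbb E}\|u_t-u_t^*\|^2=E+\sigma^2\le4.$$

The claim for this $\theta$ is trivial unless $\Delta\le4$ and $R\le\sqrt T$, so we assume both. Then $\eta\le1$. Set $s=1/(2\sqrt N)$.

**Step 1: Regret against the scaled benchmark.** Put

$$r_t=u_t+S_{\theta_t}(f_t;u_t)-u_t^*,\qquad r_t'=u_t+sS_\theta(f_t;u_t)-u_t^*.$$

We have $\Phi(f_t,u_t)(\theta_t-s\theta)=r_t-r_t'$ and $\|\Phi(f_t,u_t)\|_{\rm op}\le1$. Therefore

$$\begin{aligned}\|\theta_{t+1}-s\theta\|^2-\|\theta_t-s\theta\|^2&\le-2\eta\langle r_t,r_t-r_t'\rangle+\eta^2\|r_t\|^2\\&\le-\eta(1-\eta)\|r_t\|^2+\eta\|r_t'\|^2.\end{aligned}$$

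Summing over $t$ and using $\theta_1=0$ gives

$$(1-\eta)\,\overline{\mathbb E}\|r_t\|^2\le\overline{\mathbb E}\|r_t'\|^2+\frac{s^2R^2}{\eta T}.\tag{13}$$

**Step 2: Bounds on both residuals.** Lemma B.2 gives $\overline{\mathbb E}\|r_t\|^2\ge E+\sigma^2-4/N$. By (7), Lemma B.1 applies with $x=G_\theta(f_t)$ and $y=G(f_t)$. Together with (10), it gives

$$\overline{\mathbb E}\|r_t'\|^2\le E+\sigma^2+s\big[(1+2s)\Delta-(1-2s)\gamma E\big].$$

**Step 3: Combination.** Insert both bounds in (13), use $E+\sigma^2\le4$, and divide by $s$:

$$(1-2s)\gamma E\le(1+2s)\Delta+\frac{4}{sN}+\frac{4\eta}{s}+\frac{sR^2}{\eta T}.$$

Our choices give $2s(\gamma E+\Delta)\le8/\sqrt N$ and $4/(sN)=8/\sqrt N$. Each of the last two terms equals $2R/\sqrt T$. Hence $\gamma E\le\Delta+16/\sqrt N+4R/\sqrt T$. Taking the infimum over $\theta$ proves (5). □

*Proof of Theorem 4.1(b).* Now $S_{\theta_t}(f_t;u_t)=0$. The update direction is $g_t=\Phi(f_t,u_t)^*(u_t-u_t^*)$, and $\|g_t\|\le D^2$ by (9). For $\theta\in\Theta_\kappa$, nonexpansiveness of the projection gives

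$$\|\theta_{t+1}-\theta\|^2\le\|\theta_t-\theta\|^2-2\eta\langle g_t,\theta_t-\theta\rangle+\eta^2D^4.$$

Summing and using $\|\theta_1-\theta\|\le2R$ yields $\frac2T\sum_t\langle g_t,\theta_t-\theta\rangle\le4RD^2/\sqrt T$.

Also $\langle g_t,\theta_t-\theta\rangle=-\langle u_t-u_t^*,S_\theta(f_t;u_t)\rangle$. In expectation, $u_t^*$ may be replaced by $G(f_t)$. Inequality (11) then gives

$$2\,\mathbb E\langle g_t,\theta_t-\theta\rangle\ge\gamma\,\mathbb E\,\mathcal R(G_{\theta_t})-\mathcal R(G_\theta).$$

Average over $t$ and take the infimum over $\theta$. □

*Proof of Proposition 4.2.* Hold the joint law of $(f,\hat u,u^*)$ fixed. Stationarity says that the convex quadratic

$$\theta'\mapsto\mathbb E\|\hat u+\Phi(f,\hat u)\theta'-u^*\|^2$$

has zero gradient at $\theta_w$. Its value at $\theta_w$ is therefore at most its value at $s\theta$. This is (13) without the factor $1-\eta$ and without the last term. Steps 2 and 3 then give $\gamma\mathcal R(\hat u)\le\mathcal R(G_\theta)+16/\sqrt N$. □

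*Remark B.3* (Other update rules). The proof of Theorem 4.1(a) uses only linearity in $\theta$, the bound on $\Phi$, and inequality (7) for $u\in\mathbb B$. It therefore also covers masked or differently preconditioned updates, and nonconvex benchmarks, whenever (7) holds in the norm of the loss.

## C Lower Bounds

### C.1 Storing Tables in an Energy

Let $p_1,\dots,p_q\in\mathcal H$ be orthonormal, let $\mathcal I$ be a finite index set, and let $\varepsilon\in(0,1]$. A *code* is a collection $(e_i)_{i\in\mathcal I}$, orthogonal to all $p_j$, with

$$\|e_i\|^2=\gamma(1+\varepsilon),\qquad\langle e_i,e_l\rangle\le\gamma\varepsilon\quad(i\ne l).\tag{14}$$

**Lemma C.1** (Codes). *A code exists if $n\ge q+m$ for some positive integer $m\ge16\varepsilon^{-2}\log|\mathcal I|$.*

*Proof.* Draw independent uniform vectors in $\{\pm m^{-1/2}\}^m$. A given pair has inner product above $\varepsilon/2$ with probability at most $e^{-m\varepsilon^2/8}\le|\mathcal I|^{-2}$. With positive probability, no pair does. Multiply the vectors by $\sqrt{\gamma(1+\varepsilon)}$. □

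Fix a code, arbitrary tables $\tau_i:\mathcal X\to[q]$, and a scale $s\in(0,1]$. Write $P_i=p_{\tau_i(f)}$ and $\delta=\gamma\varepsilon/4$. Define

$$v_i=\tfrac12\big(e_i-(1-\rho)P_i\big),\qquad\nu_i=\tfrac12\big(e_i+(1+\rho)P_i\big),$$

and the closed convex sets

$$Z_0=\operatorname{conv}\big\{0,-\tfrac{1-\rho}2p_1,\dots,-\tfrac{1-\rho}2p_q\big\},\qquad Z_f=\overline{\operatorname{conv}}\big((Z_0+\delta\mathbb B)\cup\{v_i:i\in\mathcal I\}\big).$$

For $(a,b)\in\mathbb R\times\mathcal H$, let

$$W(f,u)=\frac{1+\rho}2\|u\|^2-\rho\operatorname{dist}(u,sZ_f)^2,\qquad\Psi_{(a,b)}(f,u)=\frac{aW(f,u)-\langle b,u\rangle}3.\tag{15}$$

**Lemma C.2** (Tables as minimizers). *Formula (15) defines a linear family. Every parameter of the form $(3,3b)$ is $\kappa$-conditioned. The parameter $\theta_i=(3,3se_i)$ has norm at most $6$, and*

$$G_{\theta_i}(f)=s\big(e_i+\rho\,p_{\tau_i(f)}\big).\tag{16}$$

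*Proof.* **Step 1: Bounds and conditioning.** We have $\nabla_uW=(1-\rho)u+2\rho\,\Pi_{sZ_f}u$. Since $0\in Z_f$, this has norm at most $2\|u\|$. The score thus has norm at most $(2|a|\|u\|+\|b\|)/3$, which gives (1).

For the parameter $(3,3b)$, the descent step is

$$u\mapsto b+\rho\,(u-2\Pi_{sZ_f}u),\tag{17}$$

which is $\rho$-Lipschitz. Also $\|\theta_i\|^2\le27$.

**Step 2: The vector $\nu_i$ is normal to $Z_f$ at $v_i$.** We compute

$$\langle\nu_i,v_l\rangle=\tfrac14\big(\langle e_i,e_l\rangle-\gamma\langle P_i,P_l\rangle\big).$$

By (14) and $\langle P_i,P_l\rangle\ge0$, this equals $\delta$ for $l=i$ and is at most $\delta$ otherwise. Next, $\langle\nu_i,z\rangle\le0$ on $Z_0$, and

$$\|\nu_i\|^2\le\tfrac14\big(2\gamma+(1+\rho)^2\big)=1-\tfrac14(1-\rho)^2\le1.$$

Hence $\langle\nu_i,z\rangle\le\delta$ on $Z_0+\delta\mathbb B$, and so on all of $Z_f$. It follows that $\Pi_{sZ_f}(sv_i+r\nu_i)=sv_i$ for every $r\ge0$.

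**Step 3: The fixed point.** We have $v_i+\nu_i=e_i+\rho P_i$ and $\nu_i-v_i=P_i$. With $b=se_i$, the map (17) sends $s(v_i+\nu_i)$ to $se_i+\rho s(\nu_i-v_i)$, which is the same point. □

**Lemma C.3** (Unseen contexts). *Let $\tau:[M]\to[q]$ be uniformly random, let contexts be uniform on $[M]$, and let $u^*=p_{\tau(f)}$. A predictor that depends on $\tau$ only through $T\le M$ samples has average risk at least $(1-T/M)(1-1/q)$.*

*Proof.* With probability at least $1-T/M$, the test context is not in the sample. On that event, $\tau(f)$ is uniform and independent of the prediction. A uniformly chosen $p_j$ has total variance $1-1/q$. □

### C.2 Proof of Theorem 4.3

Take $q=\lceil2/\varepsilon\rceil$, $M=\lceil2T/\varepsilon\rceil$ and $\mathcal X=[M]$. Let $(\tau_i)_{i\in\mathcal I}$ list all $q^M$ tables. Let $\mathcal D_i$ have uniform contexts and targets $p_{\tau_i(f)}$.

The families below do not depend on which $\mathcal D_i$ generates the data. By Lemma C.3, every learner therefore has expected risk at least $1-\varepsilon$ on some $\mathcal D_i$. It remains to bound $\Delta_\kappa$.

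**General energies.** Lemma C.1 provides a code when $n\ge q+\lceil16\varepsilon^{-2}M\log q\rceil$, which holds for $n\ge C_\varepsilon T$. Apply Lemma C.2 with $s=\rho$. Under $\mathcal D_i$,

$$\Delta_\kappa\le\|\rho e_i-\gamma P_i\|^2=\rho^2\gamma(1+\varepsilon)+\gamma^2\le\gamma(1+\varepsilon).\tag{18}$$

**Quadratic energies.** After enlarging $C_\varepsilon$, the condition $n\ge e^{C_\varepsilon T}$ implies $n\ge q+q^M$. Write $u=x+z$, where $z=\sum_jz_jp_j$ and $x$ is orthogonal to all $p_j$. Choose orthonormal vectors $(h_i)_{i\in\mathcal I}$ orthogonal to all $p_j$, and put $x_i=\langle x,h_i\rangle$. For $(a,b)\in\mathbb R\times\mathbb R^{\mathcal I}$, define

$$\Psi_{(a,b)}(f,u)=\frac a6\big((1+\rho^2)\|x\|^2+\gamma\|z\|^2\big)-\frac{\rho\sqrt\gamma}{3}\sum_{i\in\mathcal I}b_ix_i\big(1+z_{\tau_i(f)}\big).$$

The gradient of the sum has $x$-part of norm at most $\|b\|(1+\|z\|)$. By Cauchy–Schwarz, its $z$-part has norm at most $\|b\|\|x\|$. Its total norm is thus at most $\|b\|(1+\|u\|)$. Since $\rho\sqrt\gamma\le1/2$, condition (1) holds.

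Take $a=b_i=3$ and all other coordinates of $b$ equal to zero. This parameter has norm less than $6$. On the plane spanned by $h_i$ and $P_i$, the Hessian is

$$\begin{pmatrix}1+\rho^2&-\rho\sqrt\gamma\\-\rho\sqrt\gamma&1-\rho^2\end{pmatrix}.$$

It has trace $2$ and determinant $\gamma$, so its eigenvalues are $1\pm\rho$. On the orthogonal complement, the eigenvalues are $1\pm\rho^2$. The energy is therefore $\kappa$-conditioned.

The displayed matrix maps $(\rho\sqrt\gamma,\rho^2)$ to the source $(\rho\sqrt\gamma,0)$. Hence the minimizer is $\rho\sqrt\gamma\,h_i+\rho^2P_i$. Its squared distance from $P_i$ is $\rho^2\gamma+\gamma^2=\gamma$. □

### C.3 Proof of Theorem 4.6

Take $q=\lceil3/\varepsilon\rceil$, $M=\lceil3Q/\varepsilon\rceil$ and $m=n-q$. Choose $c$ so small that $Q\le ce^{cn}$ implies

$$Q\,e^{-\gamma\varepsilon^2m/16}\le\varepsilon/3.$$

Since $Q\ge1$, this forces $m\ge1$.

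Use (15) with $s=\rho$, one uniformly random table $\tau:[M]\to[q]$, and one codeword $e=\sqrt{\gamma(1+\varepsilon)/m}\;\xi$. Here $\xi$ is an independent uniform sign vector in the orthogonal complement of the $p_j$. Contexts are uniform, and targets are $p_{\tau(f)}$. Bound (18) holds for every outcome.

Define the *blank family* by replacing $Z_f$ with $Z_0+\delta\mathbb B$ in (15). It depends on neither $e$ nor $\tau$.

**Step 1: The two families agree on a large open set.** For $u\in\mathcal H$, put $w=u-\Pi_{Z_0}u$, and consider the open set

$$O_e=\{u:\|w\|<\delta\}\cup\{u:\langle e,w\rangle<2\delta\|w\|\}.$$

We claim that every $u\in O_e$ has the same projection onto $Z_f$ and onto $Z_0+\delta\mathbb B$. If $\|w\|\le\delta$, both projections equal $u$. Otherwise, the projection onto $Z_0+\delta\mathbb B$ is $\pi=\Pi_{Z_0}u+\delta w/\|w\|$, and $u-\pi$ is a positive multiple of $w$.

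The single additional generator of $Z_f$ has the form $v=e/2+z_0$ with $z_0\in Z_0$. Thus

$$\langle w,v-\pi\rangle=\tfrac12\langle w,e\rangle+\langle w,z_0-\Pi_{Z_0}u\rangle-\delta\|w\|\le0.$$

Hence $\pi=\Pi_{Z_f}u$, which proves the claim. The two families consequently have the same germ at every point of $sO_e$, for every $f$.

**Step 2: Queries rarely leave this set.** Fix $u$. If $w=0$, then $u\in O_e$. Otherwise, Hoeffding's inequality gives

$$\Pr_e(u\notin O_e)\le\exp\Big(-\frac{2\delta^2m}{\gamma(1+\varepsilon)}\Big)\le e^{-\gamma\varepsilon^2m/16}.$$

**Step 3: Coupling.** Condition on $\tau$, the samples, the test context and the learner's randomness. Run the learner on the blank family. Its query points do not depend on $e$, so with conditional probability at least $1-\varepsilon/3$ they all lie in $sO_e$. On that event, induction over the queries shows that the run on the true family is identical.

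The blank run depends on $\tau$ only through the samples. By Lemma C.3, its average risk is at least $(1-\varepsilon/3)^2$. The true run therefore has average risk at least $(1-\varepsilon/3)^3\ge1-\varepsilon$, and some pair $(e,\tau)$ gives at least this risk. □

### C.4 Proof of Proposition 5.1

Take $q=2$, $\varepsilon=1$, $s=1/\sqrt2$ and $\mathcal I=\{0,1\}^d$. Lemma C.1 applies with $m=12d$. Let $\tau_i(f)$ be $1$ or $2$ according as $\chi_i(f)=(-1)^{i\cdot f}$ is $1$ or $-1$. By (16), $\|G_{\theta_i}(f)\|\le1$, and the component of $G_{\theta_i}$ along $(p_1-p_2)/\sqrt2$ is $\rho\chi_i/2$.

We finish with the standard dimension argument [27]. The corresponding components of an $r$-dimensional space of operators form a space of scalar functions of dimension at most $r$. The $\chi_i$ are orthonormal, so the squared norms of their projections onto this space sum to at most $r$. Some $\chi_i$ therefore has squared distance at least $1-r2^{-d}$ from it. □

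## D Least Squares

### D.1 Proof of Theorem 4.4(a)

**Step 1: The problem.** Write $\mathcal H=\mathbb Rp_0\oplus\mathcal H'$ with $\|p_0\|=1$, and write $u=u_0p_0+u'$. Set $M=20T$, $q=2$, $\varepsilon=1$ and $s=\rho/16$. Construct $W$ on $\mathcal H'$ from all $2^M$ tables on $[M]$. Lemma C.1 applies with $m=222T$, since $n\ge222T+3$.

Use the family (15) with $W(f,u')+u_0^2/2$ in place of $W$. Condition (1) still holds. Let $f$ be uniform on $[M]$, and let

$$u^*=\tfrac12p_0+y,\qquad y=\tfrac12\xi\,(p_1-p_2),$$

where $\xi$ is an independent uniform sign. Then $\|u^*\|\le1$ and $G=p_0/2$.

The function $W$ has curvature $1+\rho$ near zero, and curvature $1-\rho$ along the ray $sv_i+r\nu_i$. A $\kappa$-conditioned parameter must therefore satisfy $|1-a(1\pm\rho)/3|\le\rho$, which forces $a=3$. Thus

$$\Theta_\kappa=\{(3,3b):\|b\|^2\le3\}.$$

For $b=b_0p_0+b'$, the minimizer is $b_0p_0+G'_{b'}(f)$, where $G'_{b'}(f)\in\mathcal H'$ is the fixed point of (17) with source $b'$. Inequality (8) on $\mathcal H'$, at the point zero, gives

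$$\frac{\|b'\|}{1+\rho}\le\|G'_{b'}(f)\|\le\frac{\|b'\|}{1-\rho}\qquad\text{for every }f.\tag{19}$$

In particular, $b=p_0/2$ has zero risk, so $\Delta_\kappa=0$.

Put $\mu=9\lambda$. Up to a constant, objective (4) equals $F_0(b_0)+F_1(b')$, where

$$F_0(b_0)=(b_0-\tfrac12)^2+\mu b_0^2,\qquad F_1(b')=\frac1T\sum_t\big(\|G'_{b'}(f_t)\|^2-2\langle G'_{b'}(f_t),y_t\rangle\big)+\mu\|b'\|^2.$$

The function $F_0$ is minimized at $b_0^\circ=1/(2+2\mu)$.

**Step 2: Some table fits the noise.** The expected fraction of samples that repeat an earlier context is at most $T/(2M)=1/40$. By Markov's inequality, this fraction is at most $1/4$ with probability at least $0.9$. We work on that event.

Choose a table $\tau_i$ with $\langle p_{\tau_i(f_t)},y_t\rangle=1/2$ at the first occurrence of each context. The sample average of this inner product is then at least $1/4$. For $\mu\le1$, formula (16) gives

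$$F_1(se_i)\le2s^2-\tfrac12s\rho+2s^2=-2\omega.\tag{20}$$

**Step 3: Every approximate minimizer has constant risk.** Let $\hat b$ minimize the objective to within $\omega$.

Suppose first that $F_1(\hat b')\le-\omega$. Since $\|y_t\|=1/\sqrt2$, some sample satisfies $\|G'_{\hat b'}(f_t)\|\ge\omega/\sqrt2$. By (19), $\|G'_{\hat b'}(f)\|\ge\omega/(\sqrt2\kappa)$ for every $f$. The risk is then at least $\omega^2/(2\kappa^2)$.

Suppose instead that $F_1(\hat b')>-\omega$. If $\mu\le1$, then by (20) the feasible point $(b_0^\circ,se_i)$ improves on $\hat b$ by more than $\omega$, which is impossible. Hence $\mu>1$ and $b_0^\circ<1/4$. Comparison with the feasible point $(b_0^\circ,0)$ gives

$$(1+\mu)(\hat b_0-b_0^\circ)^2=F_0(\hat b_0)-F_0(b_0^\circ)\le2\omega.$$

Thus $\hat b_0\le1/4+\sqrt\omega\le3/8$. The risk is at least $1/64\ge\omega^2/(2\kappa^2)$. □

### D.2 Proof of Theorem 4.4(b)

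The next lemma adapts the perceptron covering argument for linear classes [23] to minimizers.

**Lemma D.1** (Covering by corrections). *Fix $f_1,\dots,f_T$ and $\varepsilon>0$, and let $J=16R^2D^2/((1-\rho)^2\varepsilon^2)$. There is a set $\mathcal V\subset\Theta_\kappa$ of size at most $(1+5^nT)^J$ such that every $\theta\in\Theta_\kappa$ has some $\vartheta\in\mathcal V$ with*

$$\max_t\|G_\theta(f_t)-G_\vartheta(f_t)\|\le\varepsilon.$$

*Proof.* Fix a starting parameter in $\Theta_\kappa$ and a $1/2$-net of the unit sphere of $\mathcal H$ with at most $5^n$ points. Put $\zeta=(1-\rho)\varepsilon/2$. Given $\theta$, we repeatedly correct the current parameter $\vartheta$.

Suppose that $x=G_\vartheta(f_t)$ is farther than $\varepsilon$ from $G_\theta(f_t)$ for some $t$. By (8), $\|S_\theta(f_t;x)\|\ge2\zeta$, so some net point $w$ has $\langle w,S_\theta(f_t;x)\rangle\ge\zeta$. Let $z=\Phi(f_t,x)^*w$. Then $\|z\|\le D$ by (9), and $\langle z,\theta-\vartheta\rangle\ge\zeta$ because $S_\vartheta(f_t;x)=0$.

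Replace $\vartheta$ by $\Pi_{\Theta_\kappa}(\vartheta+\zeta z/D^2)$. This decreases $\|\theta-\vartheta\|^2$ by at least $\zeta^2/D^2$. The initial squared distance is at most $4R^2$, so the process stops after at most $J$ corrections.

The final parameter is determined by the sequence of pairs $(t,w)$. There are at most $(1+5^nT)^J$ such sequences. □

By (9), the losses $\|G_\theta(f_t)-u_t^*\|^2$ lie in $[0,D^2]$. Replacing $\theta$ by its representative in $\mathcal V$ changes each loss by at most $2D\varepsilon$. The Rademacher average of the loss class is therefore at most

$$2D\varepsilon+D^2\sqrt{\frac{2J\log(1+5^nT)}{T}}\;\le\;C'_{\kappa,R}\Big(\varepsilon+\frac1\varepsilon\sqrt{\frac{n+\log T}{T}}\Big).$$

For every fixed $\theta\in\Theta_\kappa$, the expected empirical loss of $\hat\theta$ is at most the population loss of $\theta$ plus $1/T$. By the Rademacher bound of Appendix A and (10), $\mathbb E\,\mathcal R(G_{\hat\theta})-\Delta_\kappa$ is at most $1/T$ plus twice the displayed quantity. The choice $\varepsilon=((n+\log T)/T)^{1/4}$ proves the claim. □
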